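# Pareto Optimization Is an Approximation Scheme for Monotone Subset Selection on Graphical Models of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The evolutionary method POSS is known to match the greedy guarantee for sparse regression, and to be exact on the Exponential Decay subclass when given a tailored isolation function. In this paper, we prove that POSS, with a constant isolation function and no knowledge of the model, is an approximation scheme whenever the inverse covariance matrix of the $n$ candidate variables has bounded treewidth. The response and the condition number are arbitrary. For pathwidth $w$, POSS reaches $1-\epsilon$ times the optimal $R^2$ in $n^{O(w/\epsilon)}$ expected iterations. For treewidth $w$, the exponent gains a factor $\log(1/\epsilon)$. The same holds for every nonnegative monotone criterion with the corresponding Markov property. For $w\ge4$, the exponent $w/\epsilon$ is optimal up to a constant, unconditionally for black-box criteria and under the Exponential Time Hypothesis for sparse regression. On planar models, no constant ratio is achievable in polynomial time unless P = NP. For well-specified Gaussian regression with $s$ true variables, POSS run on samples with budget $\Theta(s+w)$ attains the risk bound of exhaustive search at that budget.

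## 1 Introduction

Subset selection asks for $k$ out of $n$ variables that optimize a given criterion. Its standard example is sparse regression, where the criterion is the explained variance $R^2$, and which is hard even to approximate [10]. The usual guarantees therefore depend on conditioning. Forward regression (FR) has ratio $1-e^{-\gamma}$, where the submodularity ratio $\gamma$ is bounded below by a sparse eigenvalue [8]. Under a small-set expansion hypothesis, the number of variables needed to match the optimal error efficiently must also grow with the condition number [14].

Qian, Yu and Zhou [20] introduced POSS, which keeps an archive of trade-offs between value and size and mutates its members at random. They showed that it matches the greedy guarantee, and observed that it is usually close to optimal. They proved optimality for the Exponential Decay subclass, in which the variables form a Markov chain. That proof uses an isolation function that encodes the order of the chain, so that POSS simulates the dynamic program of Das and Kempe [7]. Their experiments use a constant isolation function. This leaves open whether POSS can exploit structure that it has not been told about, and how far beyond a chain such structure helps any algorithm.

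Earlier algorithms for structured models are given the structure. Krause and Guestrin [13] optimized the value of information on chains. Mahalanabis and Štefankovič [15] treated the average prediction error of Gaussian fields of bounded treewidth, in time depending on the condition number. The schemes in [3, 7] for sparse covariance matrices also depend on conditioning. Kelner et al. [12] removed that dependence in the statistical problem, assuming a known graph of low treewidth. They also proved that high treewidth can defeat every preconditioned Lasso. Their results concern estimating a sparse signal, and give no approximation ratio for choosing $k$ variables.

We prove the following for models whose graph has the candidate variables as its vertices.

- Unmodified POSS is an approximation scheme for every nonnegative monotone Markov criterion on a graph of bounded treewidth (Theorem 1). This includes sparse regression with any response and any condition number. FR has no constant ratio even on a chain.
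- For well-specified Gaussian regression, POSS with an enlarged budget attains the best-subset risk bound from samples, without knowing the graph (Theorem 2).
- For pathwidth $w\ge4$, the exponent $O(w/\epsilon)$ of POSS is optimal among black-box algorithms. Under the Exponential Time Hypothesis (ETH), it is also optimal for sparse regression (Theorem 3).
- On every minor-closed class of unbounded treewidth, approximating sparse regression within the ratio $n^{-1/3}$ is NP-hard (Theorem 4).

Using separators to analyze local search goes back to [4, 18], and [5] handles a cardinality constraint. Here the separators are added to the solution, which gives an approximate form of the exchange axiom of discrete convex analysis [17]. The Pareto archive turns these exchanges into progress even when they change the size.

We first define the problem and recall POSS. The next two sections give the guarantees and the lower bounds, and the last section concludes.

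## 2 Subset Selection on Graphical Models

### 2.1 The General Problem

Let $V=\{1,\dots,n\}$ with $n\ge2$.

**Definition 1** (Subset Selection). *Given a nonnegative monotone criterion $f$ on the subsets of $V$ and an integer $1\le k\le n$, maximize $f(S)$ subject to $|S|\le k$.*

We write $S^*$ for an optimal set and $OPT$ for its value. A *separation* of a graph $G$ on $V$ is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its *separator* is $D=A\cap B$.

**Definition 2** (Markov Criterion). *A criterion $f$ is Markov on $G$ if, for every separation $(A,B)$ and every set $S$ containing its separator $D$,*

$$f(S)=f(S\cap A)+f(S\cap B)-f(D).\tag{1}$$

That is, the two sides contribute independently once the separator is selected. The entropy of a discrete Markov random field is an example. So is the number of vertices activated by a seed set in a monotone threshold process on $G$, which need not be submodular.

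A *tree decomposition* of $G$ assigns a bag of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing a given vertex must form a nonempty subtree. The graph has *treewidth* at most $w$ if the bags can have size at most $w+1$, and *pathwidth* at most $w$ if the tree can also be a path. Throughout, $w\ge1$ and $\omega=w+1$.

### 2.2 Sparse Regression

Let $X_1,\dots,X_n$ be centered variables with covariance matrix $C\succ0$, and let $Z$ be any centered response of positive finite variance. Sparse regression uses the criterion

$$R^2_{Z,S}=1-\min_{\alpha}\mathbb E\Big[\Big(Z-\sum\nolimits_{i\in S}\alpha_iX_i\Big)^2\Big]\Big/Var(Z).$$

The *precision graph* joins distinct $i$ and $j$ when $(C^{-1})_{ij}\ne0$. Rescaling the variables changes neither the graph nor $R^2$. In the Exponential Decay subclass, $C_{ij}=a^{|y_i-y_j|}$, and for distinct points $y_i$ the graph is a path. Autoregressive processes of order $w$ have pathwidth at most $w$.

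**Lemma 1.** *For every $Z$, the criterion $R^2_{Z,S}$ is Markov on the precision graph.*

*Proof.* Regress the variables outside $D$ on those in $D$. The residuals have covariance $((C^{-1})_{V\setminus D})^{-1}$, which is block diagonal across $A\setminus B$ and $B\setminus A$. Thus the span of $S$ is the orthogonal sum of the span of $D$ and the spans of the selected residuals on the two sides. Projecting $Z$ gives Eq. (1). $\square$

The familiar suppressor effect shows that small width does not rescue FR.

**Example 1.** Take an Exponential Decay instance with $n=4$, $k=2$ and $C_{12}=1-\eta$, where $0<\eta<1/4$. Let $Z$ have variance 1 and covariances $(\eta/2,-\eta/2,\eta,\eta)$ with the variables. Move $y_3$ and $y_4$ far from each other and from the first two points. Then FR selects $\{3,4\}$, whose value tends to $2\eta^2$, whereas $\{1,2\}$ has value $\eta/2$.

## 3 The POSS Method

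A set $S$ *dominates* $S'$ if $|S|\le|S'|$ and $f(S)\ge f(S')$, and does so *strictly* if one inequality is strict. Algorithm 1 is the method of [20] with a constant isolation function, written for maximization.

**Algorithm 1** POSS

1. Let $\mathcal P=\{\emptyset\}$.
2. Repeat $T$ times:
   - Choose $S\in\mathcal P$ uniformly at random.
   - Form $S'$ by flipping the membership of each variable independently with probability $1/n$.
   - If $0<|S'|<2k$ and no nonempty member of $\mathcal P$ strictly dominates $S'$, delete the nonempty members that $S'$ dominates and insert $S'$.
3. Return the best member of $\mathcal P$ of size at most $k$.

The archive $\mathcal P$ always contains $\emptyset$ and has at most $2k$ members. Once a set of size below $2k$ is generated, the archive always contains a set that dominates it. If $S\in\mathcal P$ and $1\le|S\triangle S'|\le q$, an iteration generates $S'$ with probability at least $1/(2ekn^q)$. In particular, mutating $\emptyset$ finds an optimum within $2ekn^k$ expected iterations.

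We measure progress by the slope of the line from an archived point $(|S|,f(S))$ to a target point $(K,F)$.

**Lemma 2.** *Let $f\ge0$ be any criterion. Let $F>0$, $\delta\in(0,1)$, and let $1\le K\le K'<2k$ be integers. Call $S$ good if $|S|\le K'$ and $f(S)\ge(1-\delta)F$. For $|S|<K$, put*

$$\sigma(S)=\frac{F-f(S)}{K-|S|}.$$

*Suppose that, whenever $|S|<K$, $S$ is not good and $\sigma(S)\le F/K$, there is a set $S'$ with $|S'\triangle S|\le q$ and $|S'|\le K'$ that is good or satisfies*

$$f(S')-f(S)\ge\sigma(S)\,(|S'|-|S|+1).\tag{2}$$

*Then the archive acquires a good set within $2ekn^q\lceil K\ln(1/\delta)\rceil$ expected iterations, and contains one from then on.*

*Proof.* Consider the time before a good set is archived. Let $\sigma^*$ be the minimum of $\sigma$ over archived sets of size below $K$. It never increases, because a deleted set is dominated by its replacement. Also, $\delta F/K<\sigma^*\le\sigma(\emptyset)\le F/K$.

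With probability at least $1/(2ekn^q)$, an iteration generates the set $S'$ associated with the minimizer. Eq. (2) gives $F-f(S')\le\sigma^*(K-|S'|-1)$. Hence either $S'$ is good, or $|S'|<K$ and $\sigma(S')\le(1-1/K)\sigma^*$. A good set therefore appears after at most $\lceil K\ln(1/\delta)\rceil$ such successes. Any set dominating a good set is good. $\square$

## 4 POSS for Models of Bounded Treewidth

### 4.1 On Optimization Performance

Our main result is Theorem 1. POSS is given none of $G$, $w$ and $\epsilon$, so the bounds apply to the same run for all $\epsilon$.

**Theorem 1.** *Let $f$ be nonnegative, monotone and Markov on a graph of treewidth at most $w$, and let $\epsilon\in(0,1/2)$.*

*(a) POSS finds a set $S$ with $|S|\le k$ and $f(S)\ge(1-\epsilon)OPT$ within $n^{O((w/\epsilon)\log(1/\epsilon))}$ expected iterations. If the pathwidth is at most $w$, then $n^{O(w/\epsilon)}$ suffice.*

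*(b) For every $\delta\in(0,1/2)$, within $n^{O(w/\epsilon)}\log(1/\delta)$ expected iterations the archive contains a set $S$ with $|S|\le(1+\epsilon)k+O(w/\epsilon)$ and $f(S)\ge(1-\delta)OPT$.*

For regression, part (b) matches the optimal mean squared error to exponential precision, at the price of the extra variables.

The proof uses the penalized criterion $\phi(S)=f(S)-\sigma|S|$, where $\sigma\ge0$. Given a separation $(A,B)$ with separator $D$, define the crossover

$$P\bowtie Q=(P\cap A)\cup D\cup(Q\cap B).$$

Both $f$ and cardinality satisfy Eq. (1). Together with monotonicity, this gives

$$\phi(P\bowtie Q)+\phi(Q\bowtie P)=\phi(P\cup D)+\phi(Q\cup D)\ge\phi(P)+\phi(Q)-2\sigma|D|.\tag{3}$$

Crossover is only a tool of the analysis. Lemma 3 supplies the separations, and Lemma 4 uses them to split a distant improvement into short moves. Lemma 5 repairs a move that exceeds the budget.

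**Lemma 3.** *Let $p\ge1$ be an integer and $U\subseteq V$ with $|U|\ge p+2\omega$. There is a separation $(A,B)$ with $|A\cap B|\le\omega$ and $p+\omega\le|U\setminus B|\le2p+3\omega$.*

*Proof.* Root a tree decomposition. Let $D_t$ be the bag at node $t$, and let $V_t$ be the union of the bags in its subtree. Choose a deepest $t$ such that $V_t\setminus D_t$ contains at least $p+\omega$ elements of $U$. Such a node exists because the root qualifies.

The sets $V_c\setminus D_t$, over the children $c$ of $t$, partition $V_t\setminus D_t$. Each is a union of components of $G-D_t$ and contains fewer than $p+2\omega$ elements of $U$. Collect these sets until their union $Y$ first contains at least $p+\omega$ elements of $U$. Take $A=Y\cup D_t$ and $B=V\setminus Y$. $\square$

**Lemma 4.** *Let $p\ge1$ be an integer and $q=2p+4\omega$. For all $S,O\subseteq V$, there are sets $S_1,\dots,S_m$, with $1\le m\le1+|S\triangle O|/p$ and $|S_i\triangle S|\le q$, such that*

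$$\sum_{i=1}^m\big(\phi(S_i)-\phi(S)\big)\ge\phi(O)-\phi(S)-2\sigma\omega(m-1).$$

*Proof.* Put $O_0=O$. While $U=S\triangle O_{i-1}$ has at least $p+2\omega$ elements, apply Lemma 3 and define

$$S_i=O_{i-1}\bowtie S,\qquad O_i=S\bowtie O_{i-1}.$$

We have $S_i\triangle S\subseteq(U\setminus B)\cup D$, which has at most $q$ elements. We also have $O_i\triangle S\subseteq(U\cap B)\cup D$, which has at most $|U|-p$ elements. The process therefore stops after $m-1\le|S\triangle O|/p$ steps. Put $S_m=O_{m-1}$, which is within distance $q$ of $S$.

For $i<m$, Eq. (3) gives $\phi(S_i)-\phi(S)\ge\phi(O_{i-1})-\phi(O_i)-2\sigma\omega$. Sum these inequalities and add $\phi(S_m)-\phi(S)$ to both sides. $\square$

**Lemma 5.** *Let $q\ge\omega$. Put $\beta=\omega$ if the pathwidth is at most $w$, and $\beta=\omega(1+\lceil\log_2(q/\omega)\rceil)$ otherwise. Suppose that $|S\triangle S'|\le q$ and $\phi(S')\ge\phi(S)$. Then there is a sequence of sets from $S$ to $S'$ in which consecutive sets differ in at most $3\beta$ variables, and every member $E$ satisfies*

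$$|E\triangle S|\le q+2\beta,\qquad \phi(E)\ge\phi(S)-2\sigma\beta.$$

*Proof.* Let $U=S\triangle S'$. We first find a path decomposition $W_1,\dots,W_\ell$ of $G$ with $|W_j\cap W_{j+1}|\le\beta$ and $|W_j\cap U|\le\beta$. This is immediate for pathwidth at most $w$.

For treewidth, we show by induction on $h$ that an induced subgraph with at most $2^h\omega$ elements of $U$ has such a decomposition with bound $(h+1)\omega$. For $h=0$, use one bag. Otherwise, there are at most $\omega$ vertices whose removal leaves at most half of these elements in each component [6]. Concatenate the decompositions of the components, and add the removed vertices to every bag.

For $0\le j\le\ell$, let $\bowtie_j$ refer to the separation $(W_1\cup\dots\cup W_j,\ W_{j+1}\cup\dots\cup W_\ell)$. Its separator $D_j$ has size at most $\beta$. Put $H_j=S'\bowtie_jS$. Then $H_0=S$, $H_\ell=S'$, and

$$H_{j-1}\triangle H_j\subseteq(W_j\cap U)\cup D_{j-1}\cup D_j.$$

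As in the classical cycle lemma, start from an index $i$ that minimizes $\phi(H_i)$. Define

$$E_j=S\bowtie_iH_j\quad(j\ge i),\qquad E'_j=H_j\bowtie_iS'\quad(j\le i).$$

The separations are nested, so in both cases the opposite crossover equals $H_i$. Eq. (3) and $\phi(H_j)\ge\phi(H_i)$ give $\phi(E_j)\ge\phi(S)-2\sigma\beta$ and $\phi(E'_j)\ge\phi(S')-2\sigma\beta$.

Moreover, $E_i=S\cup D_i$, $E_\ell=E'_0$ and $E'_i=S'\cup D_i$. Take the sequence

$$S,\ E_i,\dots,E_\ell=E'_0,\dots,E'_i,\ S'.$$

Crossover with a fixed set does not increase distances, so each step changes at most $3\beta$ variables. Each $E_j$ or $E'_j$ differs from $S$ only within $U\cup D_i\cup D_j$. $\square$

**Proof of Theorem 1.** Assume $OPT>0$. Let $p=\lceil36\omega/\epsilon\rceil$ and $q=2p+4\omega$, and take $\beta$ from Lemma 5. Suppose that $\epsilon k\ge4$ and $|S\triangle O|\le3k$. In Lemma 4, we then have

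$$m+2\omega(m-1)\le1+3\omega(m-1)\le1+9\omega k/p\le\epsilon k/2.$$

Averaging over the $m$ moves shows that

$$\phi(O)\ge\phi(S)+\sigma\epsilon k/2\ \Longrightarrow\ \phi(S')\ge\phi(S)+\sigma\ \text{ for some }S'\text{ with }|S'\triangle S|\le q.\tag{4}$$

For $\sigma=\sigma(S)$, the conclusion is exactly Eq. (2).

(a) If $k<10\beta/\epsilon$, the bound $2ekn^k$ proves the claim. Otherwise, we apply Lemma 2 with $F=(1-\epsilon/2)OPT$, $\delta=\epsilon/2$ and $K=K'=k$. A good set then has value at least $(1-\epsilon)OPT$.

Let $S$ be as in the hypothesis of that lemma, and put $\sigma=\sigma(S)\in(0,F/k]$. Then $\phi(S)=F-\sigma k$, and

$$(1-\epsilon/2)\phi(S^*)+(\epsilon/2)\phi(\emptyset)\ge F-\sigma(1-\epsilon/2)k=\phi(S)+\sigma\epsilon k/2.$$

Thus Eq. (4) applies with $O=S^*$ or $O=\emptyset$. If the resulting $S'$ has size at most $k$, it is the required set.

If $|S'|>k$, follow the sequence of Lemma 5 and stop just before its size first exceeds $k$. This gives a set $E$ with $k-3\beta\le|E|\le k$ and

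$$f(E)=\phi(E)+\sigma|E|\ge F-5\sigma\beta\ge(1-5\beta/k)F\ge(1-\delta)F.$$

So $E$ is good. Lemma 2 now applies with distance $q+2\beta=O(w/\epsilon)$.

(b) If $k<2q$, use the bound $2ekn^k$ again. Otherwise, take $F=OPT$, $K=\lceil(1+\epsilon)k\rceil$ and $K'=K-1+q$. Note that $K'<(1+\epsilon)k+q<2k$. For $S$ as in Lemma 2 and $\sigma=\sigma(S)$, we have $\phi(S^*)-\phi(S)\ge\sigma(K-k)\ge\sigma\epsilon k$. Eq. (4) supplies $S'$, and $|S'|\le K'$. Lemma 2 completes the proof. $\square$

### 4.2 On Generalization Performance

A sample covariance matrix does not inherit the precision graph, so Theorem 1 does not apply directly to the training $R^2$. We show that the exchange argument tolerates sampling error.

Suppose that $X\sim\mathcal N(0,C)$ and $Z=\alpha^{*\top}X+\xi$. Here $\alpha^*$ has at most $s$ nonzero entries, and $\xi\sim\mathcal N(0,\nu^2)$ is independent of $X$, with $\nu>0$. Write $\|v\|_C^2=v^\top Cv$.

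**Theorem 2.** *There is an absolute constant $c$ with the following property. Let the precision graph have treewidth at most $w$, let $3s+136\omega\le k\le n/2$, and draw $N\ge ck\ln(en/k)$ independent samples. With probability at least $1-(k/(en))^k$ over the samples, POSS run on the training $R^2$ with budget $k$ finds a set whose least-squares coefficients satisfy*

$$\|\hat\alpha-\alpha^*\|_C^2\le c\,\nu^2k\ln(en/k)/N$$

*within $n^{O(w)}\log(2+N\|\alpha^*\|_C^2/\nu^2)$ expected iterations. Its output satisfies this bound from then on.*

Kelner et al. [12] also decompose coefficient vectors along separators. Their algorithm is polynomial for every $w$ but needs the graph. Theorem 2 needs no graph, at the cost of an exponent $O(w)$.

*Proof.* Let $\mathbf X,\mathbf z,\boldsymbol\xi$ be the sampled design, responses and noises, and put $\|v\|_N^2=\|\mathbf Xv\|^2/N$. Apply the standard Gaussian singular value and chi-squared tail bounds [23] to each support of size $2k$, and take a union bound. With the stated probability, all $2k$-sparse $v$ satisfy

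$$\tfrac{16}{17}\|v\|_C^2\le\|v\|_N^2\le\tfrac{18}{17}\|v\|_C^2,\qquad|\boldsymbol\xi^\top\mathbf Xv|/N\le\sqrt\Delta\,\|v\|_N,\tag{5}$$

where $\Delta=\Theta(\nu^2k\ln(en/k)/N)$. Almost surely, every least-squares fit on at most $k$ variables also has all its coefficients nonzero. Fix such a sample.

Put $g(\alpha)=(\|\mathbf z\|^2-\|\mathbf z-\mathbf X\alpha\|^2)/N$. Up to a positive factor, the training $R^2$ is $f(S)=\max\{g(\alpha):\operatorname{supp}\alpha\subseteq S\}$. Let $F=g(\alpha^*)$. For $|S|\le k$, let $\alpha$ be the fit on $S$, and put $v=\alpha^*-\alpha$ and $\Gamma=F-f(S)$. Then

$$\Gamma=\|v\|_N^2+2\boldsymbol\xi^\top\mathbf Xv/N\ge\tfrac12\|v\|_N^2-2\Delta.\tag{6}$$

It therefore suffices to reach $\Gamma\le2\Delta$, a condition that the output then keeps. If $F\le2\Delta$, it already holds. Otherwise, we use Lemma 2 with

$$\delta=2\Delta/F,\qquad p=48\omega,\qquad q=100\omega,\qquad K=k-q,\qquad K'=k.$$

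Let $|S|<K$ and $\Gamma>2\Delta$. Eq. (6) gives $\|v\|_N^2\le4\Gamma$.

We split $v$ as in Lemma 4. Put $u_0=v$. While $U=\operatorname{supp}u_{i-1}$ has at least $p+2\omega$ elements, take the separation from Lemma 3. Let $v_i$ be the coefficient vector of the population residual of $\sum_{j\notin B}u_{i-1,j}X_j$ after regression on $D$, and put $u_i=u_{i-1}-v_i$. These two vectors are supported on $(U\setminus B)\cup D$ and $(U\cap B)\cup D$, respectively. They are $C$-orthogonal by the proof of Lemma 1.

When the process stops, put $v_m=u_{m-1}$. Each $v_i$ is $q$-sparse, and

$$m\le1+2k/p,\qquad v=\sum_iv_i,\qquad\|v\|_C^2=\sum_i\|v_i\|_C^2.$$

Let $S_i=\operatorname{supp}(\alpha+v_i)$, so that $|S_i\triangle S|\le q$. For $i<m$, at each coordinate outside $D$, the entries of $\alpha+v_i$ and $\alpha+u_i$ are those of $\alpha$ and $\alpha+u_{i-1}$ in some order. Counting nonzero entries and telescoping gives

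$$\sum_i(|S_i|-|S|)\le s-|S|+2\omega(m-1).$$

By Eq. (5), $\sum_i\|v_i\|_N^2\le\frac98\|v\|_N^2$. Expanding the quadratic $g$ yields

$$\sum_i\big(f(S_i)-f(S)\big)\ge\sum_i\big(g(\alpha+v_i)-g(\alpha)\big)=\Gamma+\|v\|_N^2-\sum_i\|v_i\|_N^2\ge\Gamma/2.$$

With $\sigma=\Gamma/(K-|S|)$, it follows that

$$\sum_i\big(\phi(S_i)-\phi(S)\big)\ge\sigma\big(K/2-s-2\omega(m-1)\big)\ge\sigma m.$$

The last step uses $m+2\omega(m-1)\le1+k/8\le K/2-s$. Hence some $S_i$ satisfies Eq. (2), and $|S_i|\le k$. Finally, Eq. (5) gives $F\le3\|\alpha^*\|_C^2+\Delta$, so Lemma 2 gives the stated time. $\square$

## 5 Lower Bounds

### 5.1 On The Running Time

We next show that knowing the graph does not allow a better exponent than the one POSS achieves for pathwidth $w$.

**Theorem 3.** *Fix $w\ge4$ and $\epsilon\in(0,1/2)$.*

*(a) For infinitely many $n$, there are a graph of pathwidth at most $w$ and a budget $k$ with the following property. Any randomized black-box algorithm that finds a $(1-\epsilon)$-approximation with probability at least $1/2$, for every nonnegative monotone Markov criterion on this graph, needs $\Omega(n^{w/(6\epsilon)})$ evaluations. The hidden constant depends on $w$ and $\epsilon$.*

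*(b) Under ETH, there is an absolute $c>0$ such that, if $w/\epsilon\ge2/c$, no algorithm finds a $(1-\epsilon)$-approximation for sparse regression of pathwidth at most $w$ in time $n^{cw/\epsilon}\operatorname{poly}(b)$. Here $b$ is the largest bit length of an input covariance. Randomized ETH gives the same conclusion for randomized algorithms.*

*(c) Exact sparse regression is NP-hard for pathwidth at most 4.*

All three parts use one construction. It combines the grouping of items used for $k$-SUM lower bounds [19], the encoding of sums by polynomial interpolation [9], and polynomial secret sharing [22]. Let $d\ge2$ and $r\ge1$ be integers, and put $k=rd$.

**The numbers.** Start from a Subset Sum instance with positive integers $a_1,\dots,a_N$ and target $0\le\tau\le\sum_ja_j$. Split the items into $k$ possibly empty groups of size at most $\lceil N/k\rceil$, and put $Q=1+k\sum_ja_j$. List $i$ contains the numbers $Q(k+1)^i+x$, where $x$ ranges over the subset sums of group $i$. Put

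$$\theta=\tau+Q\sum_{i=1}^k(k+1)^i.$$

Merge the lists, $d$ at a time, into sets $L_1,\dots,L_r$. If $k$ listed numbers sum to $\theta$, then reduction modulo $Q$ and uniqueness of base-$(k+1)$ expansions force one number from each list. Thus the instance is solvable if and only if we can choose $d$ distinct numbers from each $L_g$ with total $\theta$.

**The variables.** Introduce $k+1$ coordinates, in this order:

$$(M_{g,j})_{g\le r,\ 1\le j\le d-2},\quad U_1,\dots,U_{r-1},\quad A_1,\dots,A_r,\quad H,\quad U_r.$$

The $j$-th coordinate is $\Lambda^{k+2-j}\xi_j$, where the $\xi_j$ are independent standard Gaussians and $\Lambda$ is a large integer. Put $U_0=\theta H$ and

$$P_g(t)=A_g+\sum_{j=1}^{d-2}M_{g,j}t^j+(U_g-U_{g-1})t^{d-1}+Ht^d.$$

The candidate variables are $H,U_1,\dots,U_{r-1}$ and

$$X_{g,t}=P_g(t)+\xi_{g,t}\qquad(t\in L_g),$$

where the $\xi_{g,t}$ are further independent standard Gaussians. The variables $X_{g,t}$ form *block* $g$. We omit the noise $\xi_{g,t}$ for $d-1$ variables of each block $g<r$, and for $d$ variables of block $r$.

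Call $A_1,\dots,A_r,U_r$ the *secrets*. The response $Z$ is the sum of the $r+1$ sources $\xi_j$ belonging to the secrets.

**The width.** The *core* of block $g$ consists of its noiseless variables, $H$, and those of $U_{g-1},U_g$ that are candidates. It has at most $d+2$ members. By interpolation, it determines every coordinate occurring in $P_g$.

For each $t\in L_g$, form a bag from this core and $X_{g,t}$, and order the bags by $g$. Every source is a linear function of one bag, and there are as many sources as candidates. Writing $\xi=WX$ therefore gives an invertible $W$ with $C^{-1}=W^\top W$. Each row of $W$ is supported in a bag, so the bags form a path decomposition of width at most $d+2$.

Ignoring noise, the variables in a set $S$ are integer linear forms in the $k+1$ coordinates. Write these forms as the rows of a matrix. We say that $S$ *reveals* coordinate $j$ if column $j$ is not in the span of the earlier columns. Let $f_\theta(S)$ be the fraction of the secrets that $S$ reveals.

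**Lemma 6.** *For every $S$, $|R^2_{Z,S}-f_\theta(S)|\le2^{\operatorname{poly}(k,\log\theta)}/\Lambda$.*

*Proof.* If coordinate $j$ is revealed, a combination of at most $k+1$ selected forms has coefficient 1 there and 0 at all earlier coordinates. Dividing the corresponding random variable by $\Lambda^{k+2-j}$ gives an element of the span of $S$ that equals $\xi_j+O(1/\Lambda)$.

Otherwise, the forms have a common null vector $y$ whose last nonzero entry is $y_j=1$. Then $\sum_{i\le j}y_i\Lambda^{i-j}\xi_i=\xi_j+O(1/\Lambda)$ is orthogonal to the span of $S$.

By Cramer's rule, the hidden constants are at most $2^{\operatorname{poly}(k,\log\theta)}$. Up to this error, the projection of $Z$ is the sum of the sources of the revealed secrets. $\square$

**Lemma 7.** *A set $S$ with $|S|\le k$ reveals all secrets if and only if it consists of $d$ variables from each block whose numbers sum to $\theta$.*

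*Proof.* Let $\pi_g$ be the monic polynomial whose roots are the numbers selected in block $g$, and let $\Sigma_g$ be their sum. The numbers are positive, so $\pi_g(0)\ne0$.

Suppose that $S$ has the stated form. Interpolating the selected forms gives all coefficients of $P_g-H\pi_g$. The constant coefficient is $A_g-H\pi_g(0)$, which reveals $A_g$. The coefficients of $t^{d-1}$ are $U_g-U_{g-1}+H\Sigma_g$. They sum to $U_r$, which is therefore revealed too.

Conversely, suppose that $S$ reveals all secrets. Then no null vector of the selected forms has its last nonzero entry at a secret. In the null vectors below, unspecified values are zero.

If $\deg\pi_g\le d-2$, setting $P_g=\pi_g$ gives a forbidden null vector. Thus every block has at least $d-1$ selected variables. Call a block *short* if it has exactly $d-1$.

Suppose that $h$ of $U_1,\dots,U_{r-1}$ are selected. Cut between blocks $j$ and $j+1$ for each selected $U_j$, which gives $h+1$ segments.

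- If a segment contains short blocks $g<g'$, set $U_j=1$ for $g\le j<g'$, $P_g=\pi_g$ and $P_{g'}=-\pi_{g'}$. The last nonzero entry is at $A_{g'}$, which is forbidden.
- If the last segment contains a short block $g$, set $U_j=1$ for $j\ge g$ and $P_g=\pi_g$. The last nonzero entry is at $U_r$, which is forbidden.

Hence there are at most $h$ short blocks, and $|S|\ge(rd-h)+h=k$. Equality must hold. So $H$ is not selected, each of the first $h$ segments has one short block, and every other block has exactly $d$ selected variables.

Now set $H=1$, so that $U_0=\theta$. In blocks that are not short, set $P_g=\pi_g$, which prescribes $U_g-U_{g-1}=-\Sigma_g$. In each short block, set $P_g=(t-u_g)\pi_g$, choosing $u_g$ so that the selected $U_j$ ending its segment is zero. This is a null vector, so it must have $U_r=0$.

If $h\ge1$, then $-U_r$ is the sum of the positive numbers $\Sigma_g$ over the last segment, a contradiction. Therefore $h=0$ and $0=U_r=\theta-\sum_g\Sigma_g$. $\square$

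**Proof of Theorem 3.** For (a) and (b), take $d=w-2$ and $r=\lceil1/\epsilon\rceil-2$. Then $k\ge w/(6\epsilon)$ and $r/(r+1)<1-\epsilon$.

(a) Let $k$ divide $N$, put $a_j=2^{j-1}$, and choose $\tau$ uniformly from $\{0,\dots,2^N-1\}$. Then $n=r+k2^{N/k}$. Join two variables when they share a bag. This graph does not depend on $\tau$. By Lemmas 1 and 6, $f_\theta$ is a limit of nonnegative monotone Markov criteria on it, and so is such a criterion itself. Its optimum is 1, and by Lemma 7 any $(1-\epsilon)$-approximation determines $\tau$.

Fix a query $S$. Only the column of $H$ depends on $\theta$, and it does so affinely. Thus $f_\theta(S)$ depends on $\theta$ only through the ranks of the first $k$ and the first $k+1$ columns. Every minor is affine in $\theta$, so each of these ranks differs from its maximum for at most one $\theta$. The query therefore has one default answer for all but at most two targets.

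Run a deterministic algorithm for $T$ queries with the default answers. This run agrees with the true run for all but $2T$ targets, and its output is correct for at most one target. The success probability is at most $(2T+1)/2^N$. Averaging over random seeds proves (a), since $2^N=((n-r)/k)^k$.

(b) By sparsification [11] and the standard reduction from 3-SAT, ETH gives a $c_0>0$ such that Subset Sum with $N$ items of $O(N)$ bits cannot be solved in time $O(2^{c_0N})$. Choose $\Lambda=2^{\operatorname{poly}(N)}$ so that the error in Lemma 6 tends to zero. On a large solvable instance, every $(1-\epsilon)$-approximation reveals all secrets, and so gives a Subset Sum solution.

We have $n\le r+k2^{\lceil N/k\rceil}$ and $b=\operatorname{poly}(N)$. Building the instance takes time $n^2\operatorname{poly}(N)$. Since $2\le cw/\epsilon\le6ck$, the assumed algorithm would solve Subset Sum in time $2^{6cN}\operatorname{poly}(N)$. Take $c<c_0/6$.

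(c) Take $d=2$ and $r=N$, and make the error in Lemma 6 smaller than $1/(3(r+1))$. The reduction now takes polynomial time, and the optimal value decides Subset Sum. $\square$

### 5.2 On Unbounded Treewidth

Every minor-closed class of unbounded treewidth contains all planar graphs [21]. Together with Theorem 1, the next result therefore gives a dichotomy for minor-closed classes. Either POSS is an approximation scheme, or achieving any constant ratio is NP-hard.

**Theorem 4.** *Approximating sparse regression within the ratio $n^{-1/3}$ is NP-hard, even when the precision graph is planar.*

We use the following fact [1, 2]. Given sets $E_1,\dots,E_m$ over a finite universe and an integer $s\ge1$, it is NP-hard to distinguish whether $s$ of the sets partition the universe or no collection of at most $4s$ sets covers it. Set cover also underlies a reduction in [10]. Here we need the extra variables that make the graph planar to be nearly useless.

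*Proof.* Put $k=s+1$, and let $J$ be a large integer. For $l\le J$, take independent standard Gaussians $\zeta_l$ and $\gamma_{l,x}$, where $x$ ranges over the universe. Define

$$Y_{l,0}=\zeta_l+J\sum_x\gamma_{l,x},\qquad Y_{l,j}=J\sum_{x\in E_j}\gamma_{l,x},\qquad Z=\sum_l\zeta_l.$$

Build a linear circuit of fan-in at most two. It computes the $Y_{l,j}$ separately for each copy $l$, and then computes each total $Y_j=\sum_lY_{l,j}$ through partial sums. Every value in the circuit either depends on a single copy, or lies in the span of $Y_{1,j},\dots,Y_{J,j}$ for a single $j$.

Draw the circuit in general position with straight wires pointing downward. Replace each crossing of values $a,b$ by the standard planar crossover [16]: copy $a$ and $b$, compute $c=a+b$, and continue with $c-b$ and $c-a$. Every value is now a combination of at most two original values.

Add independent Gaussian noise of standard deviation $\nu$ at each gate. The candidates are all inputs and gate outputs. Each noise is a linear function of its gate's output and inputs. As in Section 5.1, $C$ is therefore invertible, and its precision graph contains only wires and edges joining the two inputs of a gate. The two wires entering a gate are consecutive in the drawing, so the latter edge can be drawn alongside them. Hence the graph is planar.

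If $s$ sets partition the universe, subtracting their totals from $Y_0$ gives $Z$ in the noiseless circuit. Thus $OPT\ge1/2$ for a suitable $\nu=2^{-\operatorname{poly}(n)}$.

Now suppose that there is no cover by at most $4s$ sets, and let $|S|\le k$. The span of $S$ lies in the span of the following variables:

- all gate noises;
- the inputs of at most $2k$ copies;
- all $Y_{l,j}$ with $j\in\{0\}\cup I$, for some $I$ with $|I|\le2k\le4s$.

Some element $x$ is not covered by the sets indexed by $I$. Sum $\zeta_l-\gamma_{l,x}/J$ over the remaining copies. This sum is orthogonal to all the variables above, and its squared correlation with $Z$ is at least $(1-2k/J)/(1+J^{-2})$. Hence $OPT\le3k/J$.

Finally, $n$ is at most $J^2$ times a polynomial in the size of the set system. A sufficiently large polynomial $J$ gives $6k/J<n^{-1/3}$. $\square$

## 6 Conclusion

In this paper, we showed that POSS exploits conditional independence without being told about it. For nonnegative monotone Markov criteria on graphs of bounded treewidth, including arbitrarily ill-conditioned sparse regression, it is an approximation scheme. For pathwidth $w\ge4$, its exponent is optimal up to a constant in the black-box model, and under ETH for regression. Among minor-closed classes, bounded treewidth is also necessary for a constant ratio in polynomial time unless P = NP.

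The guarantees require every vertex of the graph to be selectable, so latent variables are not covered. The constants in the exponents are large, and the bounds do not explain the short running times observed in [20]. It remains open whether POSS needs the factor $\log(1/\epsilon)$ for treewidth, and what the best exponent is for widths below four.
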